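# On the Minimax Property of Independence Systems: a Counterexample and a Short Proof of a Corrected Criterion

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Faragó stated that a family of independence systems has the minimax property if and only if the minimum in its Edmonds-type formula is even for every even weighting. This statement is false: four matroids on six elements refute it. We prove a corrected version for arbitrary finite families: the minimax property holds if and only if doubling the weighting always doubles the minimum. The proof is a short induction that uses no convex analysis, linear programming or polyhedral theory. It also follows that the original condition, written as a congruence modulo 2, becomes correct for every larger modulus.

## 1. Introduction

The Matroid Intersection Theorem of Edmonds [1] expresses the maximum weight of a common independent set of two matroids as a minimum over splittings of the weights. Faragó [3] asked which families of independence systems obey the same formula. His main theorem says that they are exactly those for which the minimum is even whenever all weights are even.

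**That theorem is false as stated, so it cannot be proved at full strength.** We give a counterexample (Theorem 1) and locate the faulty step. The argument of [3] uses parity to derive a doubling identity for the minimum, and it is this derivation that fails. The identity itself does characterize the minimax property (Theorem 2). To get from the identity to the formula, [3] uses dyadic approximation, the support function of an intersection of convex sets, and the Edmonds–Giles Theorem [2]. We replace all three by one equation between integer vectors.

The idea of a doubling criterion is due to Lovász [4, 5]. He showed that the matching and covering numbers of a hypergraph agree if, after every multiplication of points, the 2-matching number is twice the matching number. Schrijver and Seymour [7] generalized this, and there is a corresponding criterion for total dual integrality (see [6], Theorem 22.13 and its corollaries). Theorem 2 is a version of these results for independence systems, and induction on the weights is also in Lovász's spirit. What we offer is the direct proof, which never introduces a fractional optimum. The odd circuits of $K_4$ and $K_5$, used in Theorem 1, are standard examples in packing theory (see Seymour [8]). None of the cited results is needed in the proofs.

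## 2. Definitions, problem statement

Fix a finite set $S$ with $n\ge1$ elements. An *independence system* on $S$ is a nonempty family of subsets of $S$ that is closed under taking subsets. It is a *matroid* if, for each $X\subseteq S$, all maximal independent subsets of $X$ have the same size.

A *weighting* is a vector $w\in\mathbb Z_+^n$ indexed by $S$. It is *even* if all its components are even. We write $w(A)=\sum_{e\in A}w(e)$. The characteristic vectors of $A$, $\{e\}$ and $S$ are denoted by $\chi_A$, $\chi_e$ and $\mathbf 1$.

Let $\mathcal F_1,\dots,\mathcal F_m$ be independence systems on $S$, with weighted rank functions $r_i(x)=\max\{x(A):A\in\mathcal F_i\}$. A *splitting* of $w$ is a sequence of weightings $x_1,\dots,x_m$ with sum $w$. Its *cost* is $r_1(x_1)+\dots+r_m(x_m)$. Put

$$\mu(w)=\max\{w(A):A\in\mathcal F_1\cap\dots\cap\mathcal F_m\},$$

$$f(w)=\min\{r_1(x_1)+\dots+r_m(x_m):x_1,\dots,x_m\in\mathbb Z_+^n,\ x_1+\dots+x_m=w\}.$$

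Both functions are integer-valued, vanish at $0$, and are nondecreasing in each component. Moreover,

$$\mu(w)\le f(w)\le r_i(w)\qquad(i=1,\dots,m),\tag{1}$$

$$f(u+v)\le f(u)+f(v).\tag{2}$$

For the first inequality of (1), note that a common independent set $A$ has $w(A)=\sum_i x_i(A)\le\sum_i r_i(x_i)$ for every splitting. For the second, take the splitting with $x_i=w$. For (2), add optimal splittings of $u$ and $v$ and use $r_i(x+y)\le r_i(x)+r_i(y)$.

**Definition** ([3]). *The family $(\mathcal F_1,\dots,\mathcal F_m)$ has the* minimax property *if $\mu(w)=f(w)$ for all weightings $w$.*

We say that the family satisfies the *parity condition* if $f(w)$ is even for all even weightings $w$. Theorem 1 of [3] asserts that the two properties are equivalent. The minimax property clearly implies the parity condition, so the problem is the converse.

## 3. Results

We begin with the counterexample.

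**Theorem 1.** *Let $S$ be the edge set of a non-bipartite simple graph $G$, and let $C_1,\dots,C_m$ be the edge sets of all its odd circuits. The matroids*

$$\mathcal F_i=\{A\subseteq S: C_i\not\subseteq A\}\qquad(i=1,\dots,m)$$

*satisfy the parity condition. However:*

(a) *for $G=K_4$, where $m=4$ and $n=6$, we have $\mu(\mathbf 1)=4$ and $f(\mathbf 1)=5$;*

(b) *for $G=K_5$ we have $\mu(2\cdot\mathbf 1)=12$ and $f(2\cdot\mathbf 1)\ge14$.*

*Thus the parity condition does not imply the minimax formula, even if the formula is required only for even weightings.*

**Proof.** Each $\mathcal F_i$ is a matroid whose only circuit is $C_i$, and

$$r_i(x)=x(S)-\min_{e\in C_i}x(e).$$

Call $y\in\mathbb Z_+^m$ a *$w$-packing* if its *load* $\ell=\sum_i y_i\chi_{C_i}$ satisfies $\ell\le w$. Let $\nu(w)$ be the maximum of $\sum_i y_i$ over all $w$-packings. Then

$$f(w)=w(S)-\nu(w).\tag{3}$$

Indeed, any splitting of $w$ gives the $w$-packing $y_i=\min_{e\in C_i}x_i(e)$, and its cost is $w(S)-\sum_i y_i$. Conversely, given a $w$-packing $y$, take $x_i=y_i\chi_{C_i}$ and add the remainder $w-\ell$ to $x_1$. This splitting has cost at most $w(S)-\sum_i y_i$.

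Let $w$ be even, and suppose that a maximum $w$-packing $y$ has $\sum_i y_i$ odd. Let $D$ be the set of edges with odd load. Since $\ell(S)=\sum_i y_i|C_i|$ is odd, $|D|$ is odd. The loads of the edges at any vertex have an even sum, so all degrees in $D$ are even. Hence $D$ is a disjoint union of circuits, and one of them, say $C_j$, is odd.

For $e\in C_j$ the number $\ell(e)$ is odd and $w(e)$ is even, so $\ell(e)<w(e)$. Therefore $y_j$ can be increased by one, a contradiction. So $\nu(w)$ is even, and by (3) so is $f(w)$.

The common independent sets are the edge sets of bipartite subgraphs. Their maximum size is $4$ in $K_4$ and $6$ in $K_5$. The odd circuits of $K_4$ are its four triangles, any two of which share an edge. Thus $\nu(\mathbf 1)=1$ and $f(\mathbf 1)=5$. In $K_5$ each odd circuit has at least three edges, so $3\nu(2\cdot\mathbf 1)\le20$ and $f(2\cdot\mathbf 1)\ge20-6=14$. ■

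The error in [3] occurs in the attempt to show that $f(2w_0)$ is always attained by a splitting into even vectors. In the case $f(2w_0-2\chi_e)=f(2w_0)$, such a splitting is said to arise by doubling an optimal splitting of $w_0-\chi_e$. But the doubled vectors sum to $2w_0-2\chi_e$, not to $2w_0$. This case occurs for $K_4$ with $w_0=\mathbf 1$. There (3) gives $f(2\cdot\mathbf 1-2\chi_e)=f(2\cdot\mathbf 1)=8$, while every splitting of $2\cdot\mathbf 1$ into even vectors costs at least $2f(\mathbf 1)=10$.

We now prove the corrected characterization.

**Theorem 2.** *A family $(\mathcal F_1,\dots,\mathcal F_m)$ of independence systems on $S$ has the minimax property if and only if*

$$f(2w)=2f(w)\qquad\text{for all } w\in\mathbb Z_+^n.\tag{4}$$

**Proof.** Necessity follows from $\mu(2w)=2\mu(w)$. For sufficiency, assume (4). By (1) it is enough to prove $f(w)\le\mu(w)$, which we do by induction on $w(S)$. Let $A=\{e:w(e)>0\}$ and $k=|A|$.

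If $A$ is a common independent set, as it is when $w=0$, then $f(w)\le r_1(w)=w(A)\le\mu(w)$.

Otherwise $k\ge1$ and $A\notin\mathcal F_i$ for some $i$, so $f(\chi_A)\le r_i(\chi_A)<k$. By induction, $f(w-\chi_e)\le\mu(w-\chi_e)\le\mu(w)$ for each $e\in A$. Now write

$$2^kw=\chi_A+\sum_{e\in A}(w-\chi_e)+(2^k-k)\,w .$$

Applying (4) repeatedly on the left and (2) on the right, we get

$$2^kf(w)=f(2^kw)<k+k\mu(w)+(2^k-k)f(w).$$

Hence $f(w)<\mu(w)+1$. Both $f(w)$ and $\mu(w)$ are integers, so $f(w)\le\mu(w)$. ■

The least cost of a splitting of $2w$ into even vectors is $2f(w)$. So (4) says that for each even weighting the minimum is *attained by even vectors*, whereas the parity condition says only that its *value* is even.

The parity condition can also be written as $f(2w)\equiv2f(w)\pmod 2$. In this form, only the modulus has to be changed.

**Corollary 1.** *Fix an integer $q\ge3$. A family of independence systems on $S$ has the minimax property if and only if $f(2w)\equiv2f(w)\pmod q$ for all weightings $w$.*

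**Proof.** Put $d(w)=2f(w)-f(2w)$, which is nonnegative by (2). By Theorem 2, it suffices to show that if $q$ divides all values of $d$, then $d$ vanishes. We have $d(0)=0$. If $w(e)>0$, then $f(w)\le f(w-\chi_e)+1$ by (1) and (2), and $f(2w)\ge f(2w-2\chi_e)$. Therefore $d(w)\le d(w-\chi_e)+2$. Induction on $w(S)$ gives $0\le d(w)\le2<q$, so $d(w)=0$. ■

The application to two matroids proposed in [3] survives the correction. We verify (4) by the familiar device of separating a chain of sets into its odd and even members.

**Corollary 2** (Edmonds [1]). *Any two matroids on $S$ have the minimax property.*

**Proof.** Let $r$ be the weighted rank function of a matroid. For a weighting $x$ and $t\ge1$, put $X_t=\{e:x(e)\ge t\}$, so that $x(A)=\sum_t|A\cap X_t|$. The sets $X_t$ are nested. Extending an independent set through them, from the smallest to the largest, gives an independent set $A$ with $|A\cap X_t|=r(\chi_{X_t})$ for all $t$. Hence $r(x)=\sum_t r(\chi_{X_t})$.

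With componentwise rounding, the level sets of $\lceil x/2\rceil$ are $X_1,X_3,\dots$, and those of $\lfloor x/2\rfloor$ are $X_2,X_4,\dots$. Thus

$$r(x)=r(\lceil x/2\rceil)+r(\lfloor x/2\rfloor).$$

Let $x,y$ be an optimal splitting of $2w$. Both $\lceil x/2\rceil,\lfloor y/2\rfloor$ and $\lfloor x/2\rfloor,\lceil y/2\rceil$ are splittings of $w$, and their costs add up to $r_1(x)+r_2(y)=f(2w)$. So $f(2w)\ge2f(w)$. Together with (2) this gives (4), and Theorem 2 applies. ■

Finally, the original statement cannot be saved by restricting the number of systems, except to the trivial case $m=1$.

**Corollary 3.** *For every $m\ge2$ there is a family of $m$ independence systems on six elements that satisfies the parity condition and does not have the minimax property.*

**Proof.** Take the four matroids of Theorem 1(a), and consider the pair $(\mathcal F_1\cap\mathcal F_2,\ \mathcal F_3\cap\mathcal F_4)$. By Corollary 2, the weighted rank of $x$ in $\mathcal F_1\cap\mathcal F_2$ is the minimum of $r_1(x_1)+r_2(x_2)$ over weightings with $x_1+x_2=x$. The same holds for $\mathcal F_3\cap\mathcal F_4$ with $r_3,r_4$. So the pair has the same functions $\mu$ and $f$ as the four matroids, which settles $m=2$.

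For larger $m$, append copies of $2^S$. This does not change $\mu$. It does not change $f$ either, because moving the weight assigned to such a copy to the first system never increases the cost. ■

## 4. Concluding remarks

The counterexamples do not affect the algorithmic result of [3] (Theorem 2 there), which assumes the minimax property itself. Its proof needs the minimum $g(w)$ over real splittings to equal $f(w)$. Under that assumption this follows at once from $\mu(w)\le g(w)\le f(w)$.

For families consisting of matroids, the parity criterion is valid when $m\le2$, by Corollary 2. It fails when $m\ge4$, by Theorem 1(a) with copies of $2^S$ appended. We leave open whether three matroids can satisfy the parity condition without having the minimax property.
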